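\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{problem}[lemma]{Problem}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}

\title{Hierarchical Inverses for Windowed Limited Data Problems\\ with Applications to Photoacoustic Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization for elliptic Fourier integral operators that satisfy the Bolker condition. The data are weighted by a smooth window which is \emph{flat} at its zeros. Neither visibility nor uniqueness is assumed. We prove that the $j$-th singular value of every well separated block of the inverse Hessian is at most $C_p\alpha^{-3/2}j^{-p}$ for every $p$, where $\alpha$ is the regularization parameter. Consequently, for every $\delta>0$, a randomized algorithm builds a preconditioner with uniformly bounded condition number from $O((\alpha h)^{-\delta})$ forward and adjoint solves and $O(N(\alpha h)^{-\delta})$ further operations in exact arithmetic. Here $N$ is the number of unknowns on a uniform grid of width $h$, with band-limited interpolation or, if $h\le\sqrt\alpha$, with splines. The result covers limited view photoacoustic tomography with smooth sound speed and a convex detector surface, and limited data X-ray tomography. The singular value bound can fail for a smooth window that is not flat.
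\end{abstract}

\section{Introduction}

This paper is about the cost of Tikhonov regularization when part of the unknown is invisible. Our main example is Photoacoustic Tomography (PAT). An initial pressure $u$, supported in a set $\Omega_0$, generates the wave
\begin{equation}\label{eq:wave}
 c^{-2}y''-\Delta y=0\quad\text{in }\R^d\times(0,\infty),\qquad y(0)=u,\quad y'(0)=0 .
\end{equation}
Measurements $z_d$ of $y$ are taken on a piece $\Gamma$ of a surface during a time $T$, and one minimizes
\begin{equation}\label{eq:tik}
 \tfrac12\norm{\chi\,(y-z_d)}^2_{L^2(\Gamma\times(0,T))}+\tfrac\alpha2\norm{\nabla u}^2_{L^2},\qquad u\in H^1_0(\Omega_0),
\end{equation}
with a weight $\chi\ge0$. Let $A$ be the Hessian of this functional. A product with $A$ costs two wave simulations.

Beigl, Scherzer, Sogn and Zulehner \cite{BSSZ} write the unweighted problem on a bounded domain as a saddle point system. They give a preconditioner whose condition number is independent of $\alpha$ and of the mesh, without an observability hypothesis; see also \cite{BSZ}. One block of this preconditioner still contains the whole regularized problem (Remark~\ref{re:saddle}). They invert it by a sparse direct method in space-time and identify this step as the bottleneck. We ask whether robustness in $\alpha$ can be obtained, still without observability, at nearly the cost of a single simulation.

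The usual methods do not achieve this. With the penalty as preconditioner, the standard bound for conjugate gradients is $O(\alpha^{-1/2})$ steps. Low rank preconditioners need a simulation for every significant eigenvalue, and the number of these grows like a power of $1/\alpha$. Haltmeier and Nguyen \cite{HN} obtain linear convergence for PAT with weighted data under the visibility condition. When an open set of directions is invisible, there is no stability estimate between any two Sobolev norms \cite{Ngu}. Demanet et al.\ \cite{Dem} fit a pseudodifferential symbol to the inverse Hessian of seismic imaging. With limited aperture they stay away from the numerical null space, and they leave open whether the inverse has a smooth symbol on the rest. Hierarchical matrices have been applied numerically to Hessians \cite{Amb} and to invertible Fourier integral operators \cite{FY,LL}. The existence proofs for hierarchical inverses \cite{BH,FMP,KM} rest on Caccioppoli inequalities for elliptic operators, and in invisible directions $A$ is elliptic only through the term with $\alpha$.

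We prove that $A^{-1}$ is nevertheless hierarchical, with ranks almost independent of $\alpha$. The forward map may be any elliptic Fourier integral operator as in Assumption~\ref{as:F}. The weight must be a \emph{flat window} (Definition~\ref{de:flat}). Every relatively compact open set of data carries such a window, positive on the whole set and equal to one on any prescribed compact part. Smooth windows are already used to suppress truncation artifacts \cite{FQ}. For every cube $B$ and every $p$ we obtain
\begin{equation}\label{eq:main}
 s_j\bigl(1_B\,A^{-1}\,1_{\R^d\setminus 2B}\bigr)\le C_p\,\alpha^{-3/2}\,j^{-p},\qquad j\ge1 .
\end{equation}
The essential point is that the power of $\alpha$ does not depend on $p$. Hence any accuracy polynomial in $\alpha$ is reached with rank $O(\alpha^{-\delta})$, for every $\delta>0$. No regularity of $\Omega_0$ is needed.

For the two discretizations in Section~\ref{sec:functional}, this leads to a robust preconditioner which is built from $O((\alpha h)^{-\delta})$ products with $A$ and applied in $O(N(\alpha h)^{-\delta})$ operations. Both counts are optimal up to the factor $(\alpha h)^{-\delta}$. The algorithm needs no ray tracing and no knowledge of the invisible directions.

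The proof has two steps. First, smooth spatial cutoffs are almost bounded in the energy norm of $A$, outside a subspace of small dimension. This holds because a small shift of a high frequency moves the corresponding ray only slightly, and a flat window then changes by a bounded factor unless it is negligible. Second, nested cutoffs of a solution of the homogeneous equation are almost orthogonal, so their average is small. This replaces the Caccioppoli inequality.

Our setting differs from \cite{BSSZ} in the window, in the support constraint, and in discretizing $u$ rather than $y$. For a planar detector and constant speed, the window can be moved into an $L^2$ penalty, and unweighted data on any bounded measurable set are then allowed. We do not treat a sharp cutoff of the data combined with a sharp support constraint.

Section~\ref{sec:obs} contains the microlocal estimates, and Section~\ref{sec:functional} the bound for cutoffs. In Section~\ref{sec:prec} we prove \eqref{eq:main} (Theorem~\ref{th:rank}) and construct the preconditioner (Theorem~\ref{th:prec}). Section~\ref{sec:app} gives the applications and shows that flatness cannot be weakened to smoothness.

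\subsection*{Basic notation}
\begin{notation}
$X\subset\R^d$ is open and $E\subset X$ is compact. All unknowns are supported in $E$. We fix $\zeta,\tilde\zeta\in C_c^\infty(X;[0,1])$ with $\zeta=1$ near $E$ and $\tilde\zeta=1$ near $\supp\zeta$. We also fix $\Phi\in C^\infty(\R^d;[0,1])$ with $\Phi(\xi)=0$ for $|\xi|\le\frac12$ and $\Phi(\xi)=1$ for $|\xi|\ge1$. The data live on a smooth $n$-dimensional manifold $M$ with a smooth positive density.

Norms and inner products without subscript are those of $L^2$, and $s_j$ is the $j$-th singular value. Cubes are parallel to the axes, and $2B$, $3B$ are concentric dilates of $B$. $\Psi^m_c$ denotes the pseudodifferential operators of order $m$ and type $(1,0)$ with compactly supported kernel. $S^m$ is the Fr\'echet space of functions $\mu(\xi)$ with $|\partial^\gamma\mu|\le C_\gamma(1+|\xi|)^{m-|\gamma|}$.

Constants $C$ may depend on the forward map, on $E$, on the fixed windows and cutoffs, on the spline degree, and on exponents such as $\theta,J,p,\delta$. They never depend on $\alpha,\sigma,h,\eps,\tau$, on $B$, or on the subset of $E$ that carries the unknown.
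\end{notation}

\section{The observation operator}\label{sec:obs}

\begin{assumption}\label{as:F}
$F:\mathcal E'(X)\to\mathcal D'(M)$ is a classical elliptic Fourier integral operator with real kernel and order at most $(d-n)/4$. Its canonical relation $\mathcal C\subset(T^*M\setminus0)\times(T^*X\setminus0)$ is closed in $T^*(M\times X)\setminus0$. The projection $\pi:\mathcal C\to T^*M\setminus0$ is an embedding (\emph{Bolker condition}).
\end{assumption}

We use the following standard consequences \cite{Gui}, \cite[Theorems 25.1.9 and 25.2.3]{Hor}.
\begin{itemize}
\item $F$ and $F^*$ map $C_c^\infty$ to $C^\infty$. For $\varphi\in C_c^\infty(M)$, the operator $F^*\varphi F$ is pseudodifferential of order at most zero. In particular $F:L^2_{\rm comp}\to L^2_{\rm loc}$ is continuous.
\item Composition with a pseudodifferential operator, on either side, preserves $\mathcal C$ and multiplies the principal symbols. If the principal symbol of an operator associated with $\mathcal C$ vanishes, its order drops by one.
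\end{itemize}

\begin{lemma}[PAT]\label{le:pat}
Let $\Omega_s\subset\R^d$, $d\ge2$, be open and convex. Let $c>0$ with $c-1\in C_c^\infty(\Omega_s)$, and let $\mathcal S$ be a smooth, relatively open part of $\partial\Omega_s$. Then $Fu=y|_M$, with $y$ from \eqref{eq:wave}, satisfies Assumption~\ref{as:F} for $X=\Omega_s$ and $M=\mathcal S\times(0,\infty)$.
\end{lemma}
\begin{proof}
This is known, compare \cite[Proposition 3]{SU}, and we only check the geometry. The map $u\mapsto y$ is an elliptic Fourier integral operator of order $-\frac14$. Its relation joins $(x,\xi)$ to the two null bicharacteristics issued from it \cite[Section 5.1]{Dui}. Near $\partial\Omega_s$ and outside $\Omega_s$, rays are straight lines. By convexity, a ray from $\Omega_s$ meets $\mathcal S$ at most once, transversally and outwards. Restriction to $M$ is therefore a transversal composition, and it gives an elliptic operator of order zero with closed relation. A covector in $\pi(\mathcal C)$ has exactly one outgoing characteristic lift, which depends smoothly on it. Following this lift back to $t=0$ gives a smooth inverse of $\pi$.
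\end{proof}

\begin{definition}[Flat window]\label{de:flat}
A function $0\le\chi\in C_c^\infty(M)$ is \emph{flat} if
\[
 |\mathcal D\chi|\le C_{\mathcal D,\theta}\,\chi^{1-\theta}
\]
for every $\theta\in(0,1)$ and every differential operator $\mathcal D$ with smooth coefficients.
\end{definition}

For example, $\chi=\exp(1-1/g)$ is flat for every $g\in C_c^\infty(M;[0,1])$. It is positive where $g$ is positive, and it equals one where $g$ does. Except in Proposition~\ref{pr:counter}, $F$ satisfies Assumption~\ref{as:F} and $\chi$ is flat from now on.

Let $0<s<1$. On $\{\chi>0\}$, in a chart, all derivatives of $\chi^s$ and of $\chi^{-s}\partial^\gamma\chi$ are bounded by constants times positive powers of $\chi$. These functions therefore extend smoothly by zero. The chain rule also shows that $\chi^s$ is flat.

For operators with values on $M$, we write $\equiv$ for equality up to a smooth kernel that vanishes when its first variable lies outside a compact set.

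\begin{lemma}\label{le:commute}
\begin{enumerate}
\item For $P\in\Psi_c^m(X)$ and real $\varphi\in C_c^\infty(M)$ there is $Q\in\Psi^m_c(M)$ with $\varphi FP\equiv QF$. If $P$ has a real principal symbol, so does $Q$.
\item For $Q\in\Psi_c^m(M)$ and $0<s<1$ there is $Q'\in\Psi_c^{m-1}(M)$ with $\chi Q\equiv Q\chi+Q'\chi^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This is a form of Egorov's theorem. The operator $\varphi FP$ is microsupported in a cone $\mathcal C_0\subset\mathcal C$ with compact base. Divide its principal symbol by that of $F$. Since $\pi$ is an embedding, the quotient extends to a symbol on $T^*M$, which we take constant along the fibres of a fixed conic tubular neighbourhood and multiply by a fixed cutoff. Its quantization $Q_0$ makes $\varphi FP-Q_0F$ one order lower, with microsupport still in $\mathcal C_0$. Repeat this step and sum asymptotically. The first quotient is $\varphi$ times the principal symbol of $P$, which gives the last claim.

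(2) By a partition of unity we may work in one chart. Let $Q_\gamma\in\Psi_c^{m-|\gamma|}$ have the kernel $(z-z')^\gamma Q(z,z')/\gamma!$. Taylor expansion of $\chi(z)$ at $z'$ gives
\[
 \chi Q-\sum_{|\gamma|<J}Q_\gamma\,(\partial^\gamma\chi)\in\Psi_c^{m-J}\qquad\text{for every }J .
\]
Take $Q'\sim\sum_{\gamma\ne0}Q_\gamma\,(\chi^{-s}\partial^\gamma\chi)$.
\end{proof}

\begin{lemma}\label{le:weighted}
There are self-adjoint $Q_1,\dots,Q_d\in\Psi^0_c(M)$ such that the operators
\[
 G_j:=\chi F\tilde\zeta x_j-Q_j\chi F
\]
have the following property. Let $\theta\in(0,1)$ and $J\in\mathbb N$, and let $\mu_0$ and $\mu_1$ range over bounded subsets of $S^0$ and $S^1$. Then
\begin{equation}\label{eq:weighted}
 \norm{\chi F\zeta\mu_0(D)v}+\norm{G_j\tilde\zeta\mu_1(D)v}\le C\eps^{-\theta}\bigl(\norm{\chi Fv}+\eps\norm v+\norm v_{H^{-J}}\bigr)
\end{equation}
for all $\eps\in(0,1]$ and all $v\in L^2(\R^d)$ supported in $\supp\zeta$.
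\end{lemma}
\begin{proof}
We apply Lemma~\ref{le:commute} with $\varphi=1$ on $\supp\chi$. Part (1) gives $\chi F\tilde\zeta x_j\equiv\chi QF$ with $Q-Q^*\in\Psi_c^{-1}$. Set $Q_j=\frac12(Q+Q^*)$. By part (2),
\[
 G_j\equiv Q''\chi^{1-\theta/2}F\qquad\text{with }Q''\in\Psi_c^{-1}.
\]
Apply both parts again, to the flat functions $\chi$ and $\chi^{1-\theta/2}$. This shows that each of $\chi F\zeta\mu_0(D)\tilde\zeta$ and $G_j\tilde\zeta\mu_1(D)\tilde\zeta$ is $\equiv Q'''\chi^{1-\theta}F$ for some $Q'''\in\Psi_c^0$. Hence, for fixed $\mu_0,\mu_1$ and smooth $v$ supported in $\{\tilde\zeta=1\}$, the left side of \eqref{eq:weighted} is at most
\[
 C(\mu_0,\mu_1)\bigl(\norm{\chi^{1-\theta}Fv}+\norm v_{H^{-J}}\bigr).
\]
For each such $v$, the left side is a continuous seminorm in $(\mu_0,\mu_1)\in S^0\times S^1$. By the Banach--Steinhaus theorem, the best constant $C(\mu_0,\mu_1)$ is bounded on bounded sets. Finally, $\chi^{1-\theta}\le\eps^{-\theta}(\chi+\eps1_{\supp\chi})$. General $v$ follow by mollification.
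\end{proof}

The next lemma says that the windowed data norm is stable under small shifts of high frequencies.

\begin{lemma}\label{le:shift}
Let $\theta\in(0,1)$, $\eps\in(0,1]$, $k\ge\eps^{-\theta}$ and $|\eta|\le\eps^\theta k$. If $w\in L^2(\R^d)$ and $\hat w(\xi)=0$ for $|\xi|\le2k$, then
\[
 \norm{\chi F(e^{i\eta\cdot x}\zeta w)}\le C\bigl(\norm{\chi F\zeta w}+\eps\norm w+k\norm{(1-\zeta)w}\bigr).
\]
\end{lemma}
\begin{proof}
For $0\le t\le1$ put $v_t=e^{it\eta\cdot x}\zeta w$ and $g(t)=\norm{\chi Fv_t}$. Let $e=\norm{(1-\zeta)w}$ and $J\ge1/\theta$. The function $e^{it\eta\cdot x}w$ has no frequencies in $|\xi|\le k$. Therefore
\[
 \norm{(1-\Phi(D/k))v_t}\le e,\qquad \norm{v_t}_{H^{-J}}\le\eps\norm w+e .
\]
The symbols $k\Phi(\xi/k)$, $k\ge1$, are bounded in $S^1$, and $G_j\tilde\zeta$ is bounded on $L^2$. So \eqref{eq:weighted} gives
\[
 \norm{G_jv_t}\le C\eps^{-\theta}k^{-1}\bigl(g(t)+\eps\norm w+e\bigr)+Ce .
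\]
Since the $Q_j$ are self-adjoint, they do not contribute to the derivative of $g^2$:
\[
 \tfrac12(g^2)'=\operatorname{Re}\sum_j i\eta_j\,(G_jv_t,\chi Fv_t)\le Cg\,\bigl(g+\eps\norm w+ke\bigr).
\]
Gronwall's inequality finishes the proof.
\end{proof}

\section{The minimization functional}\label{sec:functional}

\subsection{Continuous and discrete problems}
Let $\nu_0$ be Lebesgue measure. For $0<h\le1$, let $\nu_h$ be $h^d$ times the counting measure on $h\mathbb Z^d$. Norms of grid functions are taken in $L^2(\nu_h)$. We write $\nabla_h$ for the forward difference gradient, and $\nabla_0=\nabla$.

Fix an even flat function $\beta\in C_c^\infty((-3,3)^d;[0,1])$ with $\beta=1$ near $0$, and put
\[
 S_hv:=\beta(hD)(v\nu_h).
\]
Then $S_0$ is the identity. For $h>0$, $S_h$ is band-limited interpolation with a smooth filter. In both cases $\norm{S_hv}\le\norm v$.

\begin{definition}[Settings]\label{de:settings}
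We consider three choices of a space $V$ and a forward map $K$.
\begin{enumerate}
\item[(a)] \emph{Continuous}, $h=0$. Either $V=H_0^1(\Omega_0)$ with $\Omega_0\subset E$ open and $\norm v_V=\norm{\nabla v}$, or $V=L^2(\Omega_0)$ with $\Omega_0\subset E$ measurable. The map is $K=\chi F\zeta S_0$, which equals $\chi F$ on $V$.
\item[(b)] \emph{Band-limited}, $0<h\le1$. $V$ consists of the grid functions supported in a set $I\subset E\cap h\mathbb Z^d$. The norm $\norm v_V$ is $\norm{\nabla_hv}$ or $\norm v$, and $K=\chi F\zeta S_h$.
\item[(c)] \emph{Splines}, $0<h\le\sqrt\alpha$. Let $\phi_x$ be the tensor product B-spline of a fixed degree $\ge1$ and knot distance $h$, centred at $x\in h\mathbb Z^d$. $V$ consists of the grid functions on a set $I$ such that $\supp\phi_x\subset\operatorname{int}E$ for $x\in I$. With $\iota v=\sum_xv(x)\phi_x$, we set $\norm v_V=\norm{\nabla\iota v}$ and $K=\chi F\iota$.
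\end{enumerate}
\end{definition}

\begin{problem}\label{pr:tik}
Given $z_d\in L^2(M)$ and $\alpha\in(0,1]$, minimize $\frac12\norm{Ku-\chi z_d}^2+\frac\alpha2\norm u_V^2$ over $u\in V$.
\end{problem}

For later use we include a shift $\sigma\ge0$ and define
\begin{equation}\label{eq:a}
 a(v,w)=(Kv,Kw)+\alpha(v,w)_V+\sigma(v,w),\qquad\norm v_a^2=a(v,v).
\end{equation}
Let $A_\sigma$ be the associated self-adjoint operator on $L^2(\Omega_0)$ or $L^2(I,\nu_h)$. Then $A:=A_0$ is the Hessian of Problem~\ref{pr:tik}. By Friedrichs' inequality,
\begin{equation}\label{eq:coercive}
 \norm v\le C\alpha^{-1/2}\norm v_a .
\end{equation}
All these operators are real. In the estimates we use their complexifications, which have the same singular values.

\begin{remark}
Setting (c) is a Galerkin method. Setting (b) with the gradient penalty also converges, if $I=\{x\in h\mathbb Z^d:x+[-h,h]^d\subset\Omega_0\}$. Indeed, multilinear interpolation $\iota$ satisfies $\norm{\nabla\iota v}\le\norm{\nabla_hv}$ and $\norm{S_hv-\iota v}\le Ch\norm{\nabla_hv}$. Compare the discrete minimizers with samples of functions in $C_c^\infty(\Omega_0)$. Lower semicontinuity then shows that their interpolants converge weakly in $H_0^1(\Omega_0)$ to the continuous minimizer as $h\to0$.
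\end{remark}

\begin{remark}\label{re:saddle}
Let $c=1$ and $\mathcal W[y]=y''-\Delta y$. With the window inserted and augmentation parameter one, the first block of the preconditioner in \cite{BSSZ} is the form
\[
 \norm{\chi y}^2_{L^2(\Gamma\times(0,T))}+\alpha\norm{\nabla y(0)}^2+\norm{\mathcal W[y]}^2+\norm{y'(0)}^2 .
\]
Subtract from $y$ the free wave with initial value $u=y(0)\in H_0^1(\Omega_0)$. The trace of the remainder is bounded by the last two terms. Hence the form is equivalent, uniformly in $\alpha$, to $a(u,u)+\norm{\mathcal W[y]}^2+\norm{y'(0)}^2$ with $\sigma=0$. So this block contains $A$.
\end{remark}

\subsection{Cutoffs in the energy norm}
Fix $\theta\in(0,1)$ and an integer $J\ge2/\theta$. Let $B$ be a cube of half side $R$, let $0<r\le\min(R,1)$, and put
\[
 k=\eps^{-2\theta}/r,\qquad \ell=\eps^{3\theta}r .
\]
Let $\omega_r$ be a fixed nonnegative tensor product mollifier, scaled to have support in $[-r,r]^d$. A \emph{box cutoff} is a function $\psi=1_{B'}*\omega_r$ with $\supp\psi\subset2B$, where $B'$ is a cube.

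\begin{lemma}\label{le:local}
There is $\eps_0>0$ such that the following holds in each of the three settings, whenever $\eps\le\min(\eps_0,\sqrt\alpha)$ and $h\le\ell$. There is a subspace $\mathcal Z\subset V$ of codimension at most $C(R/\ell)^d$ with these properties.
\begin{enumerate}
\item If $v\in\mathcal Z$ is supported in $2B$, and $w\in V$ is supported at distance at least $r$ from $\supp v$, then
\[
 |a(v,w)|\le C\eps^2\norm v\norm w .
\]
\item For every $v\in\mathcal Z$ and every box cutoff $\psi$,
\[
 \norm{\psi v}_a\le\Lambda\norm v_a,\qquad\Lambda=C\eps^{-2\theta}\log^d(2+R/r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We treat (a) and (b) together, and (c) at the end. In (a) and (b), $K$ is defined and uniformly bounded on all of $L^2(\nu_h)$.

\emph{The subspace.} Tile $\R^d$ by half-open cells of side $\ell$. We require that the $\nu_h$-moments of $v$ of degree less than $J$ vanish on every cell that meets $3B$. Moreover, the embedding $L^2(\supp\zeta)\to H^{-J}(\R^d)$ has norm at most $\eps$ on a subspace of codimension $C\eps^{-d/J}\le C(R/\ell)^d$. We require that $\zeta S_hv$ lies in this subspace. Together with Poincar\'e's inequality on the cells, this gives
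\begin{equation}\label{eq:Z}
 \norm{\zeta S_hv}_{H^{-J}}\le\eps\norm v,\qquad\norm{1_{3B}v}\le C\ell\norm{\nabla_hv}\qquad(v\in\mathcal Z).
\end{equation}
The second bound is needed only for the gradient penalty.

\emph{Proof of (1).} We prove it for support in $3B$ and distance $r/2$. The last two terms of \eqref{eq:a} vanish. The operators $\beta(hD)\zeta F^*\chi^2F\zeta\beta(hD)$ have uniformly bounded symbols of order zero. Their kernels therefore satisfy $|\partial^\gamma_{x'}\mathcal N_h(x,x')|\le C|x-x'|^{-d-|\gamma|}$, and
\[
 (Kv,Kw)=\iint\mathcal N_h(x,x')\,v(x')\overline{w(x)}\,d\nu_h(x')\,d\nu_h(x).
\]
On each cell that meets $\supp v$, subtract the Taylor polynomial of degree $J-1$ in $x'$. The remainder is at most $C\ell^J|x-x'|^{-d-J}$, where $|x-x'|\ge r/4$. Schur's test gives the factor $C(\ell/r)^J\le C\eps^2$.

\emph{Proof of (2), local terms.} We have $0\le\psi\le1$ and $|\nabla_h\psi|\le Cr^{-1}1_{3B}$. Thus $\norm{\psi v}\le\norm v$, and $\norm{\psi v}_V\le C\norm v_V$ by \eqref{eq:Z}. It remains to bound $\norm{K\psi v}$.

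\emph{Low frequencies.} Let $v_{\rm lo}=(1-\Phi(D/4k))(v\nu_h)$, restricted to the grid if $h>0$, and let $v_{\rm hi}=v-v_{\rm lo}$. Since $hk\le\eps^\theta$, there is no aliasing, and $\norm{v_{\rm hi}}\le\norm v$. The filter has the kernel $k^df_0(k(x-x'))$ with a fixed Schwartz function $f_0$.

Let $x\in2B$. On the cells that meet $3B$ we subtract Taylor polynomials as above. On the other cells $|x-x'|\ge R$. The remaining kernel is bounded by
\[
 C\bigl((k\ell)^J+(kR)^{-J}\bigr)\,k^d(1+k|x-x'|)^{-d-1}.
\]
Since $k\ell=\eps^\theta$ and $kR\ge\eps^{-2\theta}$, Schur's test gives
\begin{equation}\label{eq:low}
 \norm{\psi v_{\rm lo}}\le C\eps\norm v .
\end{equation}

\emph{High frequencies.} Let $|\eta|\le\eps^\theta k$, so that $h|\eta|\le\eps^{2\theta}$. For small $\eps_0$, the support of $\beta(\cdot+h\eta)$ lies in $(-\pi,\pi)^d$. Hence
\[
 S_h(e^{i\eta\cdot x}v_{\rm hi})=e^{i\eta\cdot x}w,\qquad w:=\beta(hD+h\eta)\,\Phi(D/4k)\,(v\nu_h).
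\]
The multiplier defining $w$ is uniformly bounded in $S^0$ and vanishes for $|\xi|\le2k$. Its derivatives of order $J+d$ have $L^1$ norm at most $Ck^{-J}$, so its kernel is at most $Ck^{-J}|x|^{-J-d}$ for $x\ne0$. Since $v$ is supported in $E$, and since $h\le\eps^{3\theta}$, we get
\begin{equation}\label{eq:tails}
 k\norm{(1-\zeta)w}\le Ck^{1-J}\norm v\le C\eps\norm v,\qquad
 \norm{(1-\zeta)S_hv}\le Ch^J\norm v\le C\eps\norm v .
\end{equation}

Next we express $w$ through $S_hv$. Put
\[
 \tilde\beta(\xi)=\frac{\beta(\xi+h\eta)}{\beta(\xi)+\eps},\qquad\mu(\xi)=\Phi(\xi/4k)\,\tilde\beta(h\xi).
\]
The function $\beta^\theta$ is Lipschitz, so $\beta(\xi+h\eta)\le C(\beta(\xi)+\eps)$, that is, $|\tilde\beta|\le C$. By flatness, every derivative of $\beta$, at $\xi$ or at $\xi+h\eta$, is at most $C\eps^{-\theta'}(\beta(\xi)+\eps)$, for any $\theta'\in(0,1)$. The quotient rule with $\theta'=\theta/|\gamma|$ gives $|\partial^\gamma\tilde\beta|\le C_\gamma\eps^{-\theta}$. Thus $\eps^\theta\mu$ ranges over a bounded subset of $S^0$.

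Because $\beta(\cdot+h\eta)-\tilde\beta\beta=\eps\tilde\beta$, the second bound in \eqref{eq:tails} gives
\[
 \norm{w-\mu(D)\zeta S_hv}\le C\eps\norm v .
\]
We now apply Lemma~\ref{le:shift} with \eqref{eq:tails}, and then Lemma~\ref{le:weighted} with \eqref{eq:Z}:
\begin{equation}\label{eq:high}
\begin{aligned}
 \norm{K(e^{i\eta\cdot x}v_{\rm hi})}&\le C\bigl(\norm{\chi F\zeta\mu(D)\zeta S_hv}+\eps\norm v\bigr)\\
 &\le C\eps^{-2\theta}\bigl(\norm{Kv}+\eps\norm v\bigr).
\end{aligned}
\end{equation}

\emph{Superposition.} The tensor product form of $\psi$ gives
\[
 |\hat\psi(\eta)|\le C\prod_{j=1}^d\min(R,|\eta_j|^{-1})(1+r|\eta_j|)^{-J}.
\]
Hence $\norm{\hat\psi}_{L^1}\le C\log^d(2+R/r)$. The region $|\eta|>\eps^\theta k=\eps^{-\theta}/r$ contributes at most $C\eps\log^d(2+R/r)$ to this norm. Insert \eqref{eq:high} into
\[
 \psi v_{\rm hi}=(2\pi)^{-d}\int\hat\psi(\eta)\,e^{i\eta\cdot x}v_{\rm hi}\,d\eta,
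\]
use the boundedness of $K$ for large $\eta$, and add \eqref{eq:low}. We obtain
\[
 \norm{K\psi v}\le C\eps^{-2\theta}\log^d(2+R/r)\bigl(\norm{Kv}+\eps\norm v\bigr).
\]
Finally $\eps\norm v\le C\norm v_a$ by \eqref{eq:coercive} and $\eps\le\sqrt\alpha$. This proves (2).

\emph{Splines.} Take the subspace of setting (a), with $V=H_0^1(\operatorname{int}E)$ and $\sigma=0$, and let $\mathcal Z$ be its preimage under $\iota$. The map $\iota$ enlarges supports by at most $Ch\le r/4$, so (1) follows from the version proved above. For (2), consider
\[
 g=\iota(\psi v)-\psi\,\iota v=\sum_x(\psi(x)-\psi)\,v(x)\phi_x .
\]
Local $L^2$ stability of B-splines and \eqref{eq:Z} give
\[
 \norm g+h\norm{\nabla g}\le Chr^{-1}\norm{1_{3B}\,\iota v}\le Ch\norm{\nabla\iota v}.
\]
Since $h\le\sqrt\alpha$, it follows that $\norm{\chi Fg}+\sqrt\alpha\norm{\nabla g}\le C\norm v_a$. The function $\psi\,\iota v$ is covered by (a), and the shift term by $\norm{\psi v}\le\norm v$.
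\end{proof}

\section{Robust preconditioning}\label{sec:prec}

\subsection{The structure of the inverse}

\begin{theorem}\label{th:rank}
Let $F$ satisfy Assumption~\ref{as:F} and let $\chi$ be flat. For every $p\ge1$ there is $C_p$ such that, in each setting of Definition~\ref{de:settings},
\[
 s_j\bigl(1_B\,A_\sigma^{-1}\,1_{\R^d\setminus2B}\bigr)\le C_p\,\alpha^{-3/2}j^{-p}
\]
for all $j\ge1$, $\alpha\in(0,1]$, $\sigma\ge0$ and all cubes $B$. The constant does not depend on $h$, $\Omega_0$ or $I$.
\end{theorem}

\begin{proof}
Put $\theta=1/((10d+7)p)$. It suffices to show that the block has norm at most $C\eps\alpha^{-3/2}$ on a subspace of codimension at most $C\eps^{-1/p}$, for every $\eps>0$. We may assume that $\eps\le\sqrt\alpha$ and that $\eps$ is below any fixed constant, since otherwise $\norm{A_\sigma^{-1}}\le C/\alpha$ is enough. We may also assume $R\le\operatorname{diam}E$, since otherwise the block is zero.

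Set
\[
 m=\lceil\eps^{-7\theta}\rceil,\qquad n_0=\lceil1/\theta\rceil,\qquad r=\frac R{3n_0m}.
\]
For small $\eps$ we then have $r\le1$, $R/\ell\le C\eps^{-10\theta}$ and
\begin{equation}\label{eq:gain}
 \Lambda^2/m\le C\eps^{3\theta}|\log\eps|^{2d}\le\eps^{2\theta}.
\end{equation}
If $h>\ell$, then $B$ contains at most $C\eps^{-10d\theta}$ grid points, which bounds the rank of the block. So let $h\le\ell$, and let $\mathcal Z$ be the subspace of Lemma~\ref{le:local}.

For $0\le i<n_0m$, let $\psi_i$ be the box cutoff of the cube of half side $R+(3i+1)r$ concentric with $B$. Then $\psi_i=1$ on $B$. For $i<i'$, the supports of $\psi_i$ and $1-\psi_{i'}$ are at distance at least $r$.

Let $f$ vanish on $2B$ and put $u=A_\sigma^{-1}f$. We require that $u$ and all $\psi_iu$ lie in $\mathcal Z$. The number of linear conditions on $f$ is at most
\[
 C(n_0m+1)(R/\ell)^d\le C\eps^{-(10d+7)\theta}=C\eps^{-1/p}.
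\]
Since $a(u,\psi_iu)=(f,\psi_iu)=0$, Lemma~\ref{le:local}(1) shows that the functions $\psi_iu$ are almost orthogonal:
\begin{equation}\label{eq:orth}
 |a(\psi_iu,\psi_{i'}u)|=|a(\psi_iu,(1-\psi_{i'})u)|\le C\eps^2\norm u^2\qquad(i<i').
\end{equation}

We average them in groups of $m$, from the outside in. Let $u_0=u$ and
\[
 u_s=\frac1m\sum_{i=(n_0-s)m}^{(n_0-s+1)m-1}\psi_iu\in\mathcal Z,\qquad s=1,\dots,n_0 .
\]
For $i$ in the $s$-th group we have $\psi_iu=\psi_iu_{s-1}$. So Lemma~\ref{le:local}(2) gives $\norm{\psi_iu}_a\le\Lambda\norm{u_{s-1}}_a$. Expanding the square and using \eqref{eq:orth} and \eqref{eq:gain}, we find
\[
 \norm{u_s}_a^2\le\frac{\Lambda^2}m\norm{u_{s-1}}_a^2+C\eps^2\norm u^2\le\eps^{2\theta}\norm{u_{s-1}}^2_a+C\eps^2\norm u^2 .
\]
By \eqref{eq:coercive}, $\norm u_a\le C\alpha^{-1/2}\norm f$ and $\norm u\le C\alpha^{-1}\norm f$. After $n_0$ steps we therefore have $\norm{u_{n_0}}_a\le C\eps\alpha^{-1}\norm f$. Since $u_{n_0}=u$ on $B$, another use of \eqref{eq:coercive} gives $\norm{1_Bu}\le C\eps\alpha^{-3/2}\norm f$.
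\end{proof}

\subsection{Hierarchical matrices from products}
From now on $h>0$ and $N=|I|$. We count exact arithmetic operations, and a Gaussian random number counts as one operation.

Fix $L\in\mathbb N$. Enclose $I$ in a box with $b^L$ grid points per side, where $2\le b\le Ch^{-1/L}$. Subdivide this box $L$ times, each time into $b^d$ equal parts. The nonempty intersections of these boxes with $I$ are the \emph{clusters} of levels $0,\dots,L$. Two clusters of one level are \emph{neighbours} if the integer positions of their boxes differ by at most one in each coordinate.

A \emph{block} of level $l\ge1$ is a pair $(\mathfrak s,\mathfrak t)$ of clusters of level $l$ whose parents are neighbours. For $l<L$ we require in addition that $\mathfrak s$ and $\mathfrak t$ are not neighbours. The blocks partition $I\times I$. Those of level $L$ have size $1\times1$. For every other block there is a cube $B\supset\mathfrak s$ with $\mathfrak t\cap2B=\emptyset$, so Theorem~\ref{th:rank} applies to it.

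Let $\mathcal H(q)$ be the set of matrices whose blocks all have rank at most $q$. In factored form, such a matrix is stored and applied at cost $CLb^dqN$.

The next lemma is the peeling algorithm of Lin, Lu and Ying \cite{LLY}, with two-sided sketches as in \cite{Chen}. We include the short error analysis that we need. It can be crude because $L$ stays fixed.

\begin{lemma}\label{le:peel}
Let $1\le q\le N$ and $0<\tau\le\frac12$. Let $Z$ be real and symmetric with $s_{q+1}(Z_{\mathfrak{st}})\le\eps$ for all blocks. Suppose that a routine returns $Zv$ with error at most $\eps\norm v$. Then a randomized algorithm finds a symmetric $\tilde Z\in\mathcal H(2q)$ such that, with probability at least $1-\tau$,
\[
 \norm{\tilde Z-Z}\le(LN/\tau)^{CL}\eps .
\]
It uses $2L(3b)^dq$ calls of the routine and $CL^2b^{2d}q^3N$ further operations.
\end{lemma}

\begin{proof}
Suppose that the part of $Z$ on the levels below $l$ is known with error $e_{l-1}$, where $e_0=0$. Put $e=\eps+e_{l-1}$. Colour the clusters of level $l$ by their position modulo $3b$. The rest of $Z$ couples each cluster to at most one cluster of each colour.

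Draw a Gaussian $N\times q$ matrix $G$. For each colour, set the other rows of $G$ to zero, call the routine on the columns, and subtract the known levels. This yields $Z_{\mathfrak{st}}G_{\mathfrak t}$ for all blocks of level $l$, with error at most $e\norm G_F$. Let the columns of $U$ be an orthonormal basis of the range of this sample. Repeat the procedure with an independent matrix $G'$. By symmetry this yields an approximation $Y$ of $G_{\mathfrak s}'^{\,T}Z_{\mathfrak{st}}$. Define
\[
 \tilde Z_{\mathfrak{st}}=U\,(G_{\mathfrak s}'^{\,T}U)^\dagger\,Y .
\]

Let $Z'$ be a best approximation of $Z_{\mathfrak{st}}$ of rank at most $q$, and let the columns of $W$ be an orthonormal basis of its row space. The matrices $W^TG_{\mathfrak t}$ and $G_{\mathfrak s}'^{\,T}U$ are Gaussian, the second one conditionally on $U$. The inverse of a Gaussian $q\times q$ matrix has norm above $\Theta$ with probability at most $2.35\sqrt q/\Theta$ \cite[Theorem 3.3]{SST}. Deleting only rows, or only columns, does not decrease the smallest singular value. There are at most $N^2$ blocks. Hence, for $\Theta=(LN/\tau)^C$, with probability at least $1-\tau$ all the pseudoinverses and all $\norm G_F$, $\norm{G'}_F$ are bounded by $\Theta$.

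On this event, the identity $Z'=Z'G_{\mathfrak t}(W^TG_{\mathfrak t})^\dagger W^T$ gives
\[
 \norm{(1-UU^T)Z_{\mathfrak{st}}}\le\eps+\Theta^2(\eps+e)\le3\Theta^2e .
\]
Moreover,
\[
 \tilde Z_{\mathfrak{st}}-UU^TZ_{\mathfrak{st}}=U(G_{\mathfrak s}'^{\,T}U)^\dagger\bigl(G_{\mathfrak s}'^{\,T}(1-UU^T)Z_{\mathfrak{st}}+Y-G_{\mathfrak s}'^{\,T}Z_{\mathfrak{st}}\bigr).
\]
So the error in each block is at most $7\Theta^4e$, and $\eps+e_l\le8N^2\Theta^4(\eps+e_{l-1})$. After $L$ levels we take the symmetric part, which at most doubles the ranks. The cost is that of the subtractions and of the small factorizations.
\end{proof}

\subsection{The preconditioner}

\begin{theorem}\label{th:prec}
Let $F$ satisfy Assumption~\ref{as:F}, let $\chi$ be flat, and consider setting (b) or (c). For every $\delta>0$ there are a constant $C_\delta$ and a randomized algorithm with the following properties, for all $\alpha\in(0,1]$ and $\tau\in(0,\frac12]$.
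\begin{enumerate}
\item It accesses $A$ only through at most $C_\delta(\alpha h\tau)^{-\delta}$ products with vectors. It uses at most $C_\delta N(\alpha h\tau)^{-\delta}$ further operations.
\item It returns a symmetric matrix $Z$ which is stored and applied at cost $C_\delta N(\alpha h\tau)^{-\delta}$.
\item With probability at least $1-\tau$,
\[
 (1-\tau)A^{-1}\le Z\le(1+\tau)A^{-1}.
\]
In particular, the spectral condition number of $ZA$ is at most $(1+\tau)/(1-\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use continuation in the shift, a familiar device for inverting structured matrices \cite{Pan}. Put $\Upsilon=(\alpha h\tau)^{-1}\ge2$ and $L=\lceil1/\delta\rceil$. Then $N\le C\Upsilon^d$ and $b\le C\Upsilon^\delta$.

The spectrum of $A$ lies in $[\underline\lambda,\overline\lambda]$, where $\underline\lambda=\alpha/C$ and $\overline\lambda=Ch^{-2}$. Start with $\sigma_0=\overline\lambda$, halve the shift until it is at most $\underline\lambda$, and end with $\sigma_{j_*}=0$. Then $j_*\le C\log\Upsilon$ and
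\[
 A_{\sigma_j}\le A_{\sigma_{j-1}}\le2A_{\sigma_j}.
\]
We construct symmetric matrices $Z_j$ with
\begin{equation}\label{eq:induction}
 \norm{Z_j-A_{\sigma_j}^{-1}}\le\tau/(4\overline\lambda).
\end{equation}
Since $A_{\sigma_j}^{-1}\ge1/(2\overline\lambda)$, this implies $(1-\frac\tau2)A^{-1}_{\sigma_j}\le Z_j\le(1+\frac\tau2)A_{\sigma_j}^{-1}$. Thus $Z=Z_{j_*}$ will satisfy (3).

Let $Z_{-1}$ be $(2\overline\lambda)^{-1}$ times the identity. If $j=0$, or if $Z_{j-1}$ satisfies \eqref{eq:induction}, then the spectrum of $Z_{j-1}A_{\sigma_j}$ lies in $[\frac38,\frac54]$. Richardson's iteration with the preconditioner $Z_{j-1}$ therefore contracts by $\frac58$ in the energy norm. It returns $A_{\sigma_j}^{-1}v$ with error $\eps\norm v$ after $C\log(\Upsilon/\eps)$ steps. We use it as the routine in Lemma~\ref{le:peel}, with failure probability $\tau/(j_*+1)$, and call the result $Z_j$.

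It remains to choose $\eps$ and $q$. Take $\eps=\Upsilon^{-t}$, where $t=t(\delta)$ is so large that the error bound of Lemma~\ref{le:peel} implies \eqref{eq:induction}. This is possible because $L$ is fixed and that bound does not involve $q$. Theorem~\ref{th:rank}, with $p\ge(t+2)/\delta$, then gives the hypothesis of Lemma~\ref{le:peel} with $q\le C\Upsilon^\delta$, for all shifts.

In total we use $C\Upsilon^{(d+1)\delta}\log^2\Upsilon$ products with $A$ and $CN\Upsilon^{(2d+3)\delta}\log^2\Upsilon$ further operations. Replacing $\delta$ by $\delta/(2d+4)$ gives the theorem.
\end{proof}

The matrix $Z$ approximates the inverse itself. In the Gaussian interpretation of Problem~\ref{pr:tik}, the posterior covariance is a multiple of $A^{-1}$. The diagonal of $Z$ thus gives the posterior variances of all $N$ coefficients with relative error $\tau$.

\section{Applications and discussion}\label{sec:app}

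\subsection{Initial source recovery}

\begin{corollary}[PAT with a limited view]\label{co:pat}
Let $\Omega_s$, $c$ and $\mathcal S$ be as in Lemma~\ref{le:pat}, let $E\subset\Omega_s$ be compact, and let $\chi$ be any flat window on $\mathcal S\times(0,\infty)$. Then Theorems~\ref{th:rank} and~\ref{th:prec} hold. In settings (b) and (c), with probability at least $1-\tau$, the discrete minimizer is obtained with relative error $\tau$ in the energy norm from $C_\delta(\alpha h\tau)^{-\delta}$ exact wave simulations and $C_\delta N(\alpha h\tau)^{-\delta}$ operations. Each further data set costs one adjoint simulation and one product with $Z$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{le:pat} with the two theorems, and return $ZK^*\chi z_d$.
\end{proof}

Caustics and trapped rays are allowed, and the aperture and the measurement time may be arbitrarily small. By finite speed of propagation, the corollary also holds for the Dirichlet problem on a bounded domain $\Omega\supset\overline{\Omega_s}$, as in \cite{BSSZ}, provided that $\chi$ vanishes for $t\ge2\operatorname{dist}(\Omega_s,\partial\Omega)$.

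The Radon transform and the X-ray transform in $\R^d$, $d\ge2$, also satisfy Assumption~\ref{as:F} \cite{Gui}. Both theorems therefore apply to limited angle, exterior and region of interest tomography with a flat window on the measured lines or hyperplanes.

For a planar detector, the roles of the image and the data can be exchanged.

\begin{corollary}[Unweighted data on a measurable set]
Let $c=1$, $\Omega_s=\{x_d>0\}$ and $X=\partial\Omega_s\times(0,\infty)$. Let $\Sigma$ be any measurable subset of a compact set $E\subset X$, and let $\chi\in C_c^\infty(\Omega_s)$ be flat. Consider the minimization of
\[
 \tfrac12\norm{y-z_d}^2_{L^2(\Sigma)}+\tfrac\alpha2\norm v^2_{L^2(\Omega_s)},
\]
where $y$ solves \eqref{eq:wave} with $u=\chi v$. Let $K$ be the adjoint of $v\mapsto y|_\Sigma$. The minimizer is $v=KA^{-1}z_d$ with $A=K^*K+\alpha$, and $A^{-1}$ satisfies \eqref{eq:main} uniformly in $\Sigma$. Theorem~\ref{th:prec} holds for the discretization (b) on any set of grid points in $E$.
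\end{corollary}
\begin{proof}
Let $F_0u=y|_X$. If $\xi_d\ne0$, exactly one of the two rays issued from $(x,\xi)$ meets the plane. If $\xi_d=0$, neither does. Together with Lemma~\ref{le:pat}, this shows that the relation of $F_0$ is the graph of a diffeomorphism between open cones. So $F=F_0^*$ satisfies Assumption~\ref{as:F} with $M=\Omega_s$, and $K=\chi F$ on $V=L^2(\Sigma)$. The formula for $v$ follows from $(KK^*+\alpha)^{-1}K=K(K^*K+\alpha)^{-1}$.
\end{proof}

This includes $\Sigma=\Gamma\times(0,T)$ for every bounded measurable $\Gamma$, because the data before the first arrival from $\supp\chi$ do not affect the minimizer.

\subsection{Discussion regarding the window}
For every smooth window, $F^*\chi^2F$ is pseudodifferential, so $A$ itself has compressible blocks. This alone does not give Theorem~\ref{th:rank}: a zero of finite order can destroy the conclusion.

\begin{proposition}\label{pr:counter}
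Let $F$ be the Radon transform in the plane, with $M=\mathbb S^1\times\R$. Let $\chi(\omega,s)=\omega_1^2\chi_0(s)$, where $0\le\chi_0\in C_c^\infty(\R)$ equals one on $[-6,6]$. Let $V=L^2(\Omega_0)$ with $\Omega_0=(-4,4)^2$, and let $B=[-1,1]^2$. There is $c_0>0$ such that, for all small $\alpha$,
\[
 s_k\bigl(1_BA^{-1}1_{\R^2\setminus2B}\bigr)\ge c_0,\qquad k=\lfloor\alpha^{-1/7}\rfloor .
\]
\end{proposition}
\begin{proof}
On $\Omega_0$, the operator $K^*K$ is convolution with $\mathcal N(x)=2x_2^4/|x|^5$. By the Fourier slice theorem, $\norm{Kv}$ is a constant multiple of $\norm{\xi_1^2|\xi|^{-5/2}\hat v}$.

Let $f\in C_c^\infty(\Omega_0)$. Integrate twice in $x_1$ and cut off outside $\overline{\Omega_0}$. This gives $\tilde f$ with $\partial_1^2\tilde f=f$ on $\Omega_0$ and $\norm{\tilde f}_{H^3}\le C\norm f_{H^3}$. Hence $|(f,v)|\le C\norm f_{H^3}\norm{Kv}$ for all $v\in V$, and therefore
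\begin{equation}\label{eq:stab}
 \norm{A^{-1}f}\le C\alpha^{-1/2}\norm f_{H^3}.
\end{equation}

Fix $\phi\in C_c^\infty(-4,4)$ with $\phi=1$ on $[-3,3]$, and $\varphi\in C_c^\infty((-3,3)^2)$ with $\varphi=1$ on $2B$. Fix also $0\ne g_0\in C_c^\infty(0,1)$. Let $g$ lie in the $k$-dimensional span of the functions $g_0^{(4)}(kx_2-i)$, $0\le i<k$, and put $u=\phi(x_1)g(x_2)$.

The integral $\int\mathcal N\,dx_1$ does not depend on $x_2\ne0$, and $\int g=0$. Thus $\mathcal N*u=-\mathcal N*((1-\phi)g)$. On $\supp\varphi$, this convolution involves $\mathcal N$ only away from the origin. Four integrations by parts in $x_2$ give $\norm{\varphi\,(\mathcal N*u)}_{H^3}\le Ck^{-4}\norm g$. Hence
\[
 \norm{\varphi Au}_{H^3}\le C(k^{-4}+\alpha k^3)\norm g\le C\alpha^{4/7}\norm g .
\]
The function $f_g=(1-\varphi)Au$ vanishes on $2B$, and $\norm{f_g}\le C\norm g$. By \eqref{eq:stab},
\[
 \norm{1_BA^{-1}f_g}\ge\norm{1_Bu}-C\alpha^{1/14}\norm g\ge\norm g
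\]
for small $\alpha$. So $g\mapsto f_g$ is injective, and the block is bounded below on a space of dimension $k$.
\end{proof}

Our results are asymptotic. The constants $C_p$ and $C_\delta$ are not explicit and may be large, and we have not tested the method numerically. We do not know whether almost linear complexity is possible when the data and the support of the unknown are both cut off sharply.

\end{document}
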